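\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exmp}[theorem]{Example}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\codim}{codim}

\title{How Much Does Linking Save in the\\ General Exact Satisfiability Problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A G$i$XSAT formula prescribes, for each clause, the exact number $j\le i$ of
its literals that are true. Branching algorithms for such formulas assign
variables and also link them, by setting $x=y$ or $x=\neg y$. We ask how many
leaves they need in order to list all solutions or, equivalently, how many
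terms the formula needs as a DNF of parities. The worst case is exponential in
the number $n$ of variables, and we study its base. If every clause also
requires at most $i$ false literals, the base is exactly
$\frac12\binom{2i}{i}^{1/i}$, for every $i$. Without this restriction it is
$2-\ln(\pi i)/i+O(\log^2 i/i^2)$, so linking asymptotically doubles the
distance of the base from $2$. For $i=2,3,4$ we list all solutions in this
form, deterministically and in polynomial space, in $O^*(1.3933^n)$,
$O^*(1.4798^n)$ and $O^*(1.5409^n)$ time. We show unconditionally that these
bases cannot be lowered below $1.3120$, $1.4163$ and $1.4901$. The upper bounds
come from two weighted branching rules that do not depend on $i$, and from an
inequality of Littlewood--Offord type that handles repeated literals.
\end{abstract}

\section{Introduction}

\noindent
Many variants of the Satisfiability problem replace disjunctions by counting
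conditions. In Exact Satisfiability, XSAT, every clause must contain precisely
one true literal. In General Exact Satisfiability, G$i$XSAT, every clause comes
with its own number $j\le i$ and must contain precisely $j$ true literals.
Clauses may have any length, and literals may be repeated.

Dahll\"of \cite{D05} gave polynomial space branching algorithms for these
problems. Hoi and Stephan \cite{HS21} reached $O(1.3674^n)$, $O(1.5687^n)$ and
$O(1.6545^n)$ time for $i=2,3,4$, and asked whether further progress is
possible without ever longer case distinctions. Their tables also show that
trying all solutions of one clause after another gives the bases $1.5849$,
$1.6619$ and $1.7115$. A formula can have that many solutions, and yet their
algorithms for G$3$XSAT and G$4$XSAT are faster without discarding any of them.
The reason is \emph{linking}: the branch $x=\neg y$ removes a variable without
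deciding its value, so one leaf can stand for many solutions.

The decision problem has since changed completely. Using a counting theorem of
OpenAI, Chen, Jiang and Zhu \cite{CJZ26} count the solutions of a G$i$XSAT
formula in subexponential time for every fixed $i$. This does not tell us how
far linking can compress the set of solutions, which is the question we ask
here. A set described by assignments and links is called a \emph{projection},
following Paturi, Saks and Zane \cite{PSZ00}. How many projections are needed
to write the solution set of a G$i$XSAT formula as their union?

This number turns out to equal the size of the smallest DNF of parities for the
formula, a measure studied by Jukna \cite{J06} and by Cohen and Shinkar
\cite{CS16}. The latter treat symmetric functions up to polynomial factors, and
they cover a layer of the cube by pairing true variables with false ones. In
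our terms, this is the case of one clause without repeated literals. For a
formula, a factor that is polynomial in the clause length is paid once per
clause and changes the base. Moreover, links made in one clause create repeated
literals in others. The best earlier bounds that we know for G$3$XSAT and
G$4$XSAT are $O(1.5687^n)$ and $O(1.6545^n)$, obtained by running the
algorithms of \cite{HS21} to the end. Their G$2$XSAT algorithm finishes with a
polynomial time decision procedure and does not list solutions.

In this paper, we bound the base $\gamma_i$ of the worst case from both sides.
Put
\[
 b_i=\frac12\binom{2i}{i}^{1/i},\qquad
 c_i=\max_{J\ge i}\left(2^{-i}\binom{i+J}{i}\right)^{1/J}.
\]
We call a G$i$XSAT formula \emph{two-sided} if each clause also requires at
most $i$ false literals, as in $i$-in-$2i$ SAT. For two-sided formulas we prove
that the base is exactly $b_i$. For all formulas we prove
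$b_i\le\gamma_i\le c_i$, and these bounds differ by $O(\log^2 i/i^2)$. We do
not determine $\gamma_i$ exactly. The table gives the values for small $i$,
with a lower bound that improves on $b_i$.

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$i$ & No linking \cite{HS21} & Linking \cite{HS21} & $\gamma_i\le$ &
$\gamma_i\ge$ & Two-sided, exact\\
\hline
2 & 1.5849 & --     & 1.3933 & 1.3120 & $(3/2)^{1/2}=1.2247\ldots$\\
3 & 1.6619 & 1.5687 & 1.4798 & 1.4163 & $(5/2)^{1/3}=1.3572\ldots$\\
4 & 1.7115 & 1.6545 & 1.5409 & 1.4901 & $(35/8)^{1/4}=1.4462\ldots$\\
\hline
\end{tabular}
\end{center}

\noindent
To obtain the upper bounds, we let branches overlap and follow each of them
only with a certain probability. Two rules then suffice for all $i$, and the
measure is simply the number of variables. We also show that no way of removing
a clause by assignments and links has a worst-case branching factor below
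$c_i$. Treating a branching rule as a weighted set cover, and relaxing it to a
fractional one, is an idea that appears in the work of Gao, Wang, Zhang and Liu
\cite{GWZL24} on independent sets.

Our lower bounds use formulas in which every variable occurs twice. The
constant $b_i$ is familiar in that setting: Schrijver \cite{S83} proved that a
$2i$-regular graph with $n$ edges has at least $b_i^n$ Eulerian orientations.
Here the same constant is also an upper bound, valid for every two-sided
formula.

\section{Preliminaries}

\subsection{Branching factors with weights}

\noindent
If the branches of a rule remove $d_1,\dots,d_r$ variables, its branching
factor is the root $c$ of $\sum_t c^{-d_t}=1$; see \cite{FK10} for background.
We give branch $t$ a \emph{weight} $\lambda_t\in(0,1]$ and follow it with
probability $\lambda_t$. The branching factor is then the root of
$\sum_t\lambda_tc^{-d_t}=1$. Ordinary rules are those whose weights are all
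$1$.

Throughout, $i\ge1$ is fixed and $O^*$ hides factors polynomial in the input
length. Output does not count as space. We write
\[
 p_m=4^{-m}\binom{2m}{m}=\prod_{t=1}^m\Bigl(1-\frac1{2t}\Bigr),\qquad
 a_m=2^mp_m=\prod_{t=1}^m\Bigl(2-\frac1t\Bigr),\qquad b_m=a_m^{1/m}.
\]
The products show that $p_m$ decreases, that $b_m$ increases and that $\ln a_m$
is convex in $m$. The sequence $\sqrt m\,p_m$ increases, because consecutive
terms have ratio $(2m+1)/(2\sqrt{m(m+1)})$. Hence for $m\ge1$,
\begin{equation}\label{eq:p}
 p_{4m}\ge p_m/2\qquad\text{and}\qquad p_m\ge 1/\sqrt{4m}.
\end{equation}
We use one external result, the Littlewood--Offord bound of Erd\H{o}s
\cite{E45}. If $w_1,\dots,w_L$ are positive and $y_1,\dots,y_L$ are independent
uniform bits, then $\sum_v w_vy_v$ takes any given value with probability at
most $2^{-L}\binom{L}{\lfloor L/2\rfloor}=p_{\lceil L/2\rceil}$.

\subsection{Definitions}

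\begin{definition}
A $C^j$ clause is a multiset of literals and constants. It is satisfied when
exactly $j$ of its members, counted with multiplicity, are $1$. A G$i$XSAT
formula is a list of $C^j$ clauses, each with $j\le i$. A \emph{solution} is an
assignment satisfying all of them.
\end{definition}

\noindent
We may delete a constant $0$ from a clause. We may also delete a constant $1$,
or a pair $x,\neg x$, if we lower $j$ by one. What remains is an equation
\[
 w_1y_1+\dots+w_\ell y_\ell=j,
\]
where the $y_v$ are literals of distinct variables, listed in a fixed order of
the variables, and the $w_v$ are positive integers. Let $J=\sum_v w_v-j$ be the
number of members that must be false. Negating all literals exchanges $j$ and
$J$.

\begin{definition}
A clause is in \emph{normal form} if it is written as above with $j\le J$. It
is \emph{balanced} if $j=J$, \emph{nonempty} if $\ell\ge1$, and \emph{finished}
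if $\ell=j=0$. A G$i$XSAT formula is \emph{two-sided} if all its clauses have
$J\le i$.
\end{definition}

\noindent
For example, the $C^3$ clause $(x\vee x\vee y\vee z\vee u)$ has the normal form
$2(\neg x)+\neg y+\neg z+\neg u=2$, with $J=3$. Assigning or linking variables
increases neither $j$ nor $J$ in the normal form. So both operations preserve
G$i$XSAT formulas, and they preserve two-sided ones.

\begin{definition}
A \emph{projection} is a nonempty set of assignments defined by conditions of
the forms $x=0$, $x=1$, $x=y$ and $x=\neg y$. Its nonconstant variables fall
into \emph{classes} of linked variables. The number of classes is its
dimension, and $\codim P=n-\dim P$. A \emph{cover} of $\varphi$ is a family of
projections whose union is the set of solutions. We write $\cov(\varphi)$ for
the least size of a cover. Finally, $\gamma_i$ is the infimum of all $c$ such
that $\cov(\varphi)=O(c^n)$ for all G$i$XSAT formulas on $n$ variables.
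\end{definition}

\noindent
For example, the six solutions of the $C^2$ clause $(x\vee y\vee z\vee u)$ are
covered by the two projections $\{x=\neg y,\ z=\neg u\}$ and
$\{x=\neg z,\ y=\neg u\}$. Suppose that an algorithm assigns and links
variables until no clause is left, and loses no solution. Its successful leaves
then form a cover, so there are at least $\cov(\varphi)$ of them.

Flipping a single variable of a satisfied clause in normal form falsifies that
clause. Therefore, if each of the $n$ variables occurs in the normal form of
some clause and the projection $P$ consists of solutions, then every class of
$P$ has at least two variables and
\begin{equation}\label{eq:half}
 \codim P\ge n/2.
\end{equation}

A DNF of parities with $t$ terms is a union of $t$ affine subspaces of
$\mathbb F_2^n$. Projections are special affine subspaces, and the others do
not help.

\begin{lemma}\label{lem:affine}
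The least number of terms in a DNF of parities for a G$i$XSAT formula $\varphi$
is $\cov(\varphi)$.
\end{lemma}

\begin{proof}
Let $A$ be an affine subspace consisting of solutions, parametrised by
$\mathbb F_2^d$. On $A$ we have $(-1)^{x_v}=\epsilon_v\chi_v$ for a sign
$\epsilon_v$ and a character $\chi_v$ of $\mathbb F_2^d$. Every clause is an
equation $\sum_v\alpha_v(-1)^{x_v}=\alpha_0$ with real coefficients. Characters
are linearly independent, so
$\sum_{v:\chi_v=\chi}\alpha_v\epsilon_v=0$ for every nontrivial $\chi$. The
clause thus remains true when the distinct nontrivial characters are replaced
by arbitrary signs. The assignments obtained in this way form a projection that
contains $A$ and consists of solutions.
\end{proof}

\section{Two-sided G$i$XSAT (Polynomial Space)}

\noindent
We first give the algorithm, which applies to all formulas. We then prove the
inequality needed for repeated literals and analyse the two-sided case.

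\subsection{Algorithm}

\noindent
Algorithm: List\\
Input: A formula $\varphi$ and the projection $P$ given by the branches taken
so far.\\
Output: Projections consisting of solutions of the original formula.

\begin{enumerate}
\item Bring all clauses into normal form and delete the finished ones. If no
clause is left, output $P$ and return.
\item Let $C$ be the first clause, $w_1y_1+\dots+w_\ell y_\ell=j$. If $C$ by
itself is unsatisfiable, return.
\item If $j<J$, form for each $v=1,\dots,\ell$ the branch $y_v=0$, with weight
$w_v/J$.
\item If $j=J$, form for each $v=2,\dots,\ell$ the branch $y_v=\neg y_1$, with
weight $w_v/J$.
\item Discard the branches that make $C$ unsatisfiable. Call List on each
remaining branch independently, with probability equal to its weight.
\end{enumerate}

\noindent
The tests in Lines 2 and 5 are subset sum problems with unary numbers, so they
take polynomial time. The recursion has depth at most $n$ and uses polynomial
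space.

Take an assignment that satisfies $C$. Its false literals have total
multiplicity $J$. If $C$ is balanced, so do the literals whose value differs
from that of $y_1$. This gives the following property.
\begin{itemize}
\item[$(*)$] For each assignment satisfying $C$, the branches that agree with
it have total weight exactly $1$, and none of them is discarded.
\end{itemize}
In particular, every remaining branch has weight at most $1$, and together they
have weight at least $1$.

\begin{exmp}
For the $C^2$ clause $(x\vee y\vee z\vee u)$, Line 4 links $x$ with one of the
other variables, each time with weight $1/2$. The next step links the remaining
two, with weight $1$. The branching factor is the root of $\frac32c^{-2}=1$,
which is $b_2$.
\end{exmp}

\subsection{Multi-occurrences}

\noindent
Even if the input has no repeated literals, linking creates them. We therefore
need to know that a clause which takes many steps to finish has few solutions.
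For a list $w=(w_1,\dots,w_L)$, let $q(w)$ be the probability that
$\sum_v\sigma_vw_v=0$ for independent uniform signs $\sigma_v$.

\begin{lemma}\label{lem:LO}
Let $w_1,\dots,w_L$ be positive integers with greatest common divisor $1$ and
even sum $2J$. Then $q(w)\le p_{\min\{J,\,L-1\}}$.
\end{lemma}

\begin{proof}
We use induction on $L$. The hypotheses force $L\ge2$. For $L=2,3$, the bound
of Erd\H{o}s is $p_{L-1}$, which suffices. Let $L\ge4$.

\medskip\noindent
\emph{Case 1: some $L-2$ of the numbers have a common divisor $g>1$.}
Say these are $w_3,\dots,w_L$, and $g$ does not divide $w_1$. Write the event
as $\sum_vw_vy_v=J$ for uniform bits $y_v$. For each value of $y_2$, at most
one value of $y_1$ satisfies this equation modulo $g$. Put
$h=\lceil(L-2)/2\rceil$, so that $L-1\le4h$. The bound of Erd\H{o}s for
$y_3,\dots,y_L$ and \eqref{eq:p} give $q(w)\le p_h/2\le p_{4h}\le p_{L-1}$.

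\medskip\noindent
From now on, any $L-2$ of the numbers have greatest common divisor $1$. For
$v\ge2$, form the list $w^v$ by replacing $w_1$ and $w_v$ with the single entry
$|w_1-w_v|$, which is omitted if it is zero. This list has sum
$2(J-\min\{w_1,w_v\})$, length $L-1$ or $L-2$, and greatest common divisor $1$.
So the induction hypothesis applies to it. Whenever $\sum_v\sigma_vw_v=0$, the
numbers $w_v$ with $\sigma_v=-\sigma_1$ add up to $J$. Hence, for any ordering
of the list,
\begin{equation}\label{eq:rec}
 q(w)=\sum_{v\ge2}\frac{w_v}{2J}\,q(w^v).
\end{equation}

\noindent
\emph{Case 2: $J\le L-2$.}
Some entry equals $1$, and we take it as $w_1$. Every $w^v$ has sum $2(J-1)$
and length at least $J$. Thus $q(w)\le\frac{2J-1}{2J}\,p_{J-1}=p_J$.

\medskip\noindent
\emph{Case 3: $J\ge L-1$.}
Put $r=L-1\ge3$ and $e=J-r\ge0$. Sort the list so that
$w_1\ge w_2\ge\dots\ge w_L$. Then $w_1\ge2$, since $2J>L$. By induction,
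$q(w^v)\le p_{r-d_v}$, where
\[
 d_v=\begin{cases}\max\{w_v-e,\,2\}&\text{if }w_v=w_1,\\
                  \max\{w_v-e,\,1\}&\text{if }w_v<w_1.\end{cases}
\]
Let $D=\max\{w_2-e,2\}$. As $w_2\le J$, we have $d_v\le D\le r$. For
$0\le d\le r$,
\[
 \frac{p_{r-d}}{p_r}\le\frac{2r+1-d}{2r+1-2d}=1+\frac{d}{2r+1-2d}.
\]
This holds for $d=0$. Passing from $d$ to $d+1$ multiplies the left side by
$\frac{2r-2d}{2r-2d-1}$, and $(2r+1-d)(2r-2d)\le(2r-d)(2r+1-2d)$ completes the
step. Now \eqref{eq:rec} gives
\[
 q(w)\le\frac{p_r}{2J}\left(2J-w_1+\frac{\sum_{v\ge2}w_vd_v}{2r+1-2D}\right).
\]
It remains to prove
\begin{equation}\label{eq:goal}
 \sum_{v\ge2}w_vd_v\le w_1(2r+1-2D).
\end{equation}
\begin{itemize}
\item Suppose $w_2\le e+1$. Then $D=2$, and $d_v=1$ whenever $w_v<w_1$. There
are at least three such $v$, since Case 1 does not apply. The left side of
\eqref{eq:goal} is therefore at most $w_1(2(r-3)+3)=w_1(2r-3)$, as required.
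\item Suppose $w_2\ge e+2$, so that $w_1\ge w_2=e+D$. Let $z$ be the number of
entries equal to $1$. From
\[
 2e-2=\sum_{v}(w_v-2)\ge2(e+D-2)-z
\]
we get $z\ge2D-2$, and so $r\ge z+1\ge2D-1$. These $z$ entries have $d_v=1$.
Hence the left side of \eqref{eq:goal} is at most
\[
 D(2J-w_1)-z(D-1)\le D(2r+e-D)-2(D-1)^2.
\]
The right side is at least $(e+D)(2r+1-2D)$. This exceeds the last bound by
$e(2r+1-3D)+(D-1)(D-2)$, which is nonnegative because $D\ge2$ and
$r\ge2D-1$.\qedhere
\end{itemize}
\end{proof}

\subsection{Analysis of the algorithm}

\noindent
Consider the full search tree, in which every branch that is not discarded is
followed. For a node $t$, let $d(t)$ be its depth and $\lambda(t)$ the product
of the weights on the path to it. List visits $t$ with probability
$\lambda(t)$. Each branch removes one variable, so the projection at $t$ has
codimension $d(t)$.

A satisfiable clause $C$ chosen in Line 2 stays first, and stays satisfiable,
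until it is finished. Let $T_C$ be the part of the tree that processes $C$. It
depends only on $C$. With depths and weights measured from its root, define
\[
 W_c(C)=\sum_{t\text{ leaf of }T_C}\lambda(t)\,c^{-d(t)}.
\]
Thus removing $C$ has branching factor at most $c$ exactly when $W_c(C)\le1$.

\begin{lemma}\label{lem:clause}
Let $C$ be a nonempty satisfiable clause in normal form and let $1\le c\le2$.
Then $W_c(C)\le a_mc^{-m}$ for some $m$ with $1\le m\le J$.
\end{lemma}

\begin{proof}
Since $C$ is satisfiable, the greatest common divisor of the $w_v$ divides $j$
and $J$. Dividing by it does not change $T_C$, so assume that it is $1$. Let
$w$ be the list $w_1,\dots,w_\ell$, extended by the entry $J-j$ if $j<J$. This
list has sum $2J$. Let $L$ be its length and $m=\min\{J,L-1\}\ge1$.

By $(*)$, every assignment satisfying $C$ lies in leaves of total weight $1$,
and no other assignment lies in a leaf. So $W_2(C)$ is the probability that a
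uniform assignment satisfies $C$. With $\sigma_v=2y_v-1$, the clause reads
$\sum_{v\le\ell}\sigma_vw_v+(J-j)=0$. By symmetry of the signs,
$W_2(C)=q(w)$, which is at most $p_m$ by Lemma~\ref{lem:LO}.

Next, $T_C$ has depth at most $m$. Line 3 replaces the numbers $j,J$ by
$j,J-w_v$, both less than $J$, and Line 4 lowers both by $\min\{w_1,w_v\}$. So
the depth is at most $J$. Each step also removes a variable from $C$, so the
depth is at most $\ell$. A balanced clause stays balanced, and a nonempty
satisfiable balanced clause has at least two variables. In that case the last
step removes two variables from $C$, and the depth is at most $\ell-1$. In both
cases it is at most $L-1$.

Together, $W_c(C)\le(2/c)^mW_2(C)\le(2/c)^mp_m=a_mc^{-m}$.
\end{proof}

\noindent
We now pass from clauses to formulas. Let $R(n)=(n+1)(n+2)$.

\begin{lemma}\label{lem:formula}
Let $c\ge1$, and suppose that $W_c(C)\le1$ for every clause $C$ on which List
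can branch on input $\varphi$. Then $R(n)$ independent runs take expected time
$O^*(c^n)$ and output a cover with probability at least $3/4$. Moreover,
$\varphi$ has a cover $\mathcal P$ with
\begin{equation}\label{eq:cover}
 \sum_{P\in\mathcal P}c^{-\codim P}\le2R(n),
\end{equation}
and hence $\cov(\varphi)\le2R(n)c^n$.
\end{lemma}

\begin{proof}
The full tree is built by repeatedly attaching a tree $T_C$ to a leaf. This
never increases the sum of $\lambda(t)c^{-d(t)}$ over the leaves, so the sum is
at most $1$. The leaves therefore have total weight at most $c^n$. By $(*)$,
the children of an inner node together weigh at least as much as the node. So
each level also weighs at most $c^n$, and a run visits at most $(n+1)c^n$ nodes
in expectation.

Fix a solution $x$ and consider the subtree of nodes whose projection contains
$x$. All its leaves produce output. By $(*)$, the leaves of this subtree below
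any of its nodes $t$ have total weight $\lambda(t)$. Let $Z$ be the number of
its leaves visited in one run, so that $E[Z]=1$. Distinct leaves $t_1,t_2$ with
last common ancestor $t$ are both visited with probability
$\lambda(t_1)\lambda(t_2)/\lambda(t)$. For fixed $t$, these probabilities sum
to at most $\lambda(t)$ over all ordered pairs. The inner nodes lie on at most
$n$ levels, each of weight at most $1$. Thus $E[Z^2]\le n+1$, and the
Cauchy--Schwarz inequality gives $\Pr[Z>0]\ge1/(n+1)$. The probability that
$R(n)$ runs miss some solution is at most $2^n\exp(-n-2)<1/4$.

The sum of $c^{-\codim P}$ over all outputs has expectation at most $R(n)$. By
Markov's inequality it is at most $2R(n)$ with probability at least $1/2$. Some
outcome is therefore a cover satisfying \eqref{eq:cover}.
\end{proof}

\noindent
In a two-sided formula, every clause that arises has $J\le i$.
Lemma~\ref{lem:clause} with $c=b_i$ gives $W_c(C)\le(b_m/b_i)^m\le1$. We have
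proved the following.

\begin{theorem}\label{thm:two}
Every two-sided G$i$XSAT formula has a cover of size $O(n^2b_i^n)$. Repeating
List outputs a cover with probability at least $3/4$, in expected time
$O^*(b_i^n)$ and polynomial space.
\end{theorem}

\section{G$i$XSAT (Polynomial Space)}

\noindent
For general formulas the algorithm stays the same. What is new in the analysis
is that Line 3 may have to shorten a clause before $J\le i$ holds.

\subsection{The constant $c_i$}

\noindent
For $J\ge i$ we have
\begin{equation}\label{eq:prod}
 2^{-i}\binom{i+J}{i}=a_i\prod_{u=1}^{J-i}\Bigl(2-\frac{u}{i+u}\Bigr).
\end{equation}
The $J$th root of this number is less than $2$, exceeds $1$ for $J>i$, and
tends to $1$. So the maximum defining $c_i$ exists, and $b_i\le c_i<2$. Put
\[
 F(J)=2^{-i}\binom{i+J}{i}c_i^{-J},\qquad\text{so that}\qquad
 F(J)\le1,\quad \frac{F(J+1)}{F(J)}=\frac{1+i/(J+1)}{c_i}.
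\]
The factors in \eqref{eq:prod} decrease. Hence a value $J$ attains the maximum
whenever its $J$th root lies between $1+i/(J+1)$ and $1+i/J$. This gives
\[
 c_2=(21/4)^{1/5}<1.3933,\quad c_3=(21/2)^{1/6}<1.4798,\quad
 c_4=(165/8)^{1/7}<1.5409.
\]

\begin{lemma}\label{lem:const}
Let $s_i=\ln(2/b_i)$. For all $i\ge1$ we have $c_i\le b_i\exp(s_i^2)$ and
$c_i^{\,i-1}\le a_i$.
\end{lemma}

\begin{proof}
In \eqref{eq:prod}, we have $\ln a_i=i(\ln2-s_i)$, and the factor with index
$u$ has logarithm at most $\ln2-u/(2J)$. With $x=(J-i)/J$, the logarithm of the
$J$th root is therefore at most
\[
 \ln2-s_i(1-x)-x^2/4\le\ln2-s_i+s_i^2.
\]
This is the first claim.

The second claim is trivial for $i=1$. For $i=2,3,4$ it follows from the values
above, since $a_2=3/2$, $a_3=5/2$ and $a_4=35/8$. Let $i\ge5$. By the first
claim it suffices to show $(i-1)s_i^2\le\ln b_i$. By \eqref{eq:p} we have
$s_i\le\ln(4i)/(2i)$, so
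\[
 (i-1)s_i^2\le\frac{(i-1)\ln^2(4i)}{4i^2}<0.4<\ln b_5\le\ln b_i.
\]
Indeed, the fraction is below $0.36$ for $i=5,6$, and for $i\ge7$ it is at most
$\ln^2(4i)/(4i)\le\ln^2(28)/28<0.397$.
\end{proof}

\subsection{Analysis of the algorithm}

\noindent
Let $c=c_i$. Put $F^*(J)=F(i)$ for $J\le i$, and
$F^*(J)=\max\{F(i),\dots,F(J)\}$ for $J>i$. Lemma~\ref{lem:const} says that
$1/c\le a_ic^{-i}=F(i)$. We show by induction on $J$ that every nonempty
satisfiable clause in normal form with $j\le i$ satisfies
$W_c(C)\le F^*(J)$.

\begin{itemize}
\item $J\le i$. By Lemma~\ref{lem:clause}, $W_c(C)\le a_mc^{-m}$ with
$1\le m\le i$. The logarithm of this bound is convex in $m$, so the bound is at
most $\max\{1/c,\,a_ic^{-i}\}=F(i)$.
\item $J>i$ and $j=0$. Line 3 sets the literals to $0$ one by one, and the
weights at each step sum to $1$. So $W_c(C)=c^{-\ell}\le1/c\le F(i)$.
\item $J>i$ and $j\ge1$. Line 3 applies, with total weight at most
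$(J+j)/J\le1+i/J$. Each remaining branch leaves a nonempty satisfiable clause
with a smaller value of $J$. Hence $W_c(C)\le\kappa F^*(J-1)$, where
$\kappa=(1+i/J)/c$. If $\kappa\le1$, we are done. Otherwise $F$ increases on
$\{i,\dots,J\}$, and $\kappa F^*(J-1)=\kappa F(J-1)=F(J)$.
\end{itemize}

\noindent
As $F^*(J)\le1$, Lemma~\ref{lem:formula} applies and gives the following.

\begin{theorem}\label{thm:general}
Every G$i$XSAT formula has a cover of size $O(n^2c_i^n)$. Repeating List
outputs a cover with probability at least $3/4$, in expected time $O^*(c_i^n)$
and polynomial space.
\end{theorem}

\noindent
A finer case distinction inside a clause cannot lower this branching factor.

\begin{proposition}
Let $J$ attain the maximum defining $c_i$, and let $C$ be a $C^i$ clause of
$i+J$ literals on distinct variables. Suppose that projections $P$ with weights
$\lambda_P$ consist of solutions of $C$, and that each solution lies in
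projections of total weight at least $1$. Then
$\sum_P\lambda_Pc^{-\codim P}>1$ whenever $1\le c<c_i$.
\end{proposition}

\begin{proof}
Fix an assignment in $P$. Flipping a class preserves the number of true
literals, so each class contains one of the $i$ true literals. Thus
$\codim P\ge J$, and
\[
 \sum_P\lambda_Pc^{-\codim P}\ge(2/c)^J\sum_P\lambda_P2^{-\codim P}
 \ge(2/c)^J\,2^{-i-J}\binom{i+J}{i}=(c_i/c)^J>1.\qedhere
\]
\end{proof}

\subsection{A deterministic algorithm}

\noindent
Rounding the weights separately for each clause could change the base. We avoid
this by treating many clauses at once. Let $c=c_i$, or $c=b_i$ for two-sided
formulas, and let $c'>c$. Choose a constant $B$ such that
$(\ell+1)^i\le(c')^\ell$ for all $\ell>B$, and $2R(2B)(c/c')^{B/2}\le1$. Apply
the first possible line of the following list, and recurse after branching.

\begin{enumerate}
\item Normalise the clauses and delete the finished ones. If fewer than $B$
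variables occur in the remaining clauses, output one projection for each
satisfying assignment of these variables and return.
\item If some clause has $\ell>B$ variables, branch over its satisfying
assignments.
\item Let $\psi$ be the shortest initial segment of the clauses with at least
$B$ variables. It has $N<2B$ variables. Branch over a cover of $\psi$ on these
variables that satisfies \eqref{eq:cover}.
\end{enumerate}

\noindent
No solution is lost. Line 2 has at most $(\ell+1)^i$ branches, each removing
$\ell$ variables, so its branching factor is at most $c'$. The cover in Line 3
exists by Lemma~\ref{lem:formula}. It depends only on the solution set of
$\psi$, so it can be read from a table of constant size. By \eqref{eq:half},
each of its projections has codimension at least $B/2$. Therefore
\[
 \sum_P(c')^{-\codim P}\le2R(2B)(c/c')^{B/2}\le1.
\]
The search tree has $O^*((c')^n)$ nodes, and each leaf outputs at most $2^B$
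projections.

\begin{theorem}\label{thm:det}
For fixed $i$ and $\varepsilon>0$, a cover of a G$i$XSAT formula can be listed
deterministically in polynomial space and $O^*((c_i+\varepsilon)^n)$ time. For
$i=2,3,4$ this gives $O^*(1.3933^n)$, $O^*(1.4798^n)$ and $O^*(1.5409^n)$ time.
For two-sided formulas, $O^*((b_i+\varepsilon)^n)$ time suffices.
\end{theorem}

\section{Lower Bounds}

\noindent
We need formulas with many solutions that lie in no large projection. Paturi,
Saks and Zane \cite{PSZ00} use sparse codes for the corresponding purpose with
CNF formulas. We use regular bipartite graphs, and count their solutions by
averaging, in the manner of Schrijver and Valiant \cite{SV80}.

\subsection{The formulas}

\noindent
Fix $k>i$, let $N$ be large and put $n=kN$. Take $N$ left and $N$ right $C^i$
clauses, each with $k$ slots. A bijection $\pi$ from the left slots to the
right slots defines a formula $\varphi_\pi$, in which each left slot shares one
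unnegated variable with its image. We view the variables as the edges of a
bipartite multigraph on the clauses.

A solution is a pair $(X,Y)$ with $\pi(X)=Y$, where $X$ contains $i$ slots of
each left clause and $Y$ contains $i$ slots of each right clause. There are
$\binom ki^{2N}(iN)!\,(n-iN)!$ such triples $(\pi,X,Y)$. So the average number
of solutions over the $n!$ bijections is
\[
 \binom ki^{2N}\Big/\binom{n}{iN}\ \ge\ \beta_{i,k}^{\,n},
 \qquad\text{where}\qquad
 \beta_{i,k}=\left(\binom ki^2\,\frac{i^i(k-i)^{k-i}}{k^k}\right)^{1/k}.
\]
Here we used $\binom{n}{iN}(i/k)^{iN}(1-i/k)^{n-iN}\le1$.

\subsection{Analysis of the formulas}

\noindent
Given a solution, direct its true edges from left to right and its false edges
from right to left. Suppose that it lies in a projection $P$ consisting of
solutions. Flipping a class of $P$ preserves every clause. So within the class,
each vertex has equal indegree and outdegree, and the class contains a directed
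cycle.

Fix $(X,Y)$ and choose $\pi$ uniformly subject to $\pi(X)=Y$. A directed cycle
of length $2r$ is specified by a sequence of $2r$ clauses, alternately left and
right, with one true and one false slot in each. It requires $r$ given pairs of
true slots and $r$ given pairs of false slots to be matched. For $r\le N/2$,
the expected number of these cycles is at most
\[
 \bigl(Ni(k-i)\bigr)^{2r}\Bigl(\frac{iN}2\Bigr)^{-r}
 \Bigl(\frac{(k-i)N}2\Bigr)^{-r}=\bigl(4i(k-i)\bigr)^r\le k^{2r}.
\]
Let $g=\lfloor\frac14\log_kn\rfloor$. The expected number of directed cycles of
length at most $2g$ is at most $2\sqrt n$. Call a solution \emph{rigid} if it
has at most $4\sqrt n$ of them. By Markov's inequality, at least half of all
triples give rigid solutions. Hence some $\varphi_\pi$ has at least
$\beta_{i,k}^{\,n}/2$ rigid solutions.

The classes of a projection are disjoint sets of edges. So a member of a cover
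that contains a rigid solution has dimension at most $4\sqrt n+n/(2g)$, and it
contains only $2^{O(n/\log n)}$ assignments. This proves the following.

\begin{theorem}\label{thm:lower}
Fix $k>i\ge1$. For every large multiple $n$ of $k$ there is a formula $\varphi$
on $n$ variables with
$\cov(\varphi)\ge\beta_{i,k}^{\,n}\,2^{-O(n/\log n)}$. Its clauses are $C^i$
clauses of $k$ distinct unnegated variables, and every variable occurs exactly
twice.
\end{theorem}

\noindent
For $k=2i$ these formulas are two-sided and $\beta_{i,2i}=b_i$, which matches
Theorem~\ref{thm:two}. For small $i$, longer clauses give
$\beta_{2,7}>1.3120$, $\beta_{3,9}>1.4163$ and $\beta_{4,11}>1.4901$.
Stirling's formula gives $s_i=\ln(\pi i)/(2i)+O(1/i^2)$. Combining these facts
with Theorem~\ref{thm:general} and Lemmas~\ref{lem:affine} and
\ref{lem:const}, we obtain our main result.

\begin{theorem}\label{thm:main}
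The following hold for covers by projections, and equally for DNFs of parities.
\begin{enumerate}
\item For every $i\ge1$, the worst-case size for two-sided G$i$XSAT formulas on
$n$ variables is $b_i^n\,2^{o(n)}$, where $b_i=\frac12\binom{2i}{i}^{1/i}$.
\item For every $i\ge1$, we have
$2\exp(-s_i)=b_i\le\gamma_i\le c_i\le2\exp(-s_i+s_i^2)$. In particular,
\[
 \gamma_i=2-\frac{\ln(\pi i)}{i}+O\Bigl(\frac{\log^2i}{i^2}\Bigr).
\]
\item $1.3120<\gamma_2<1.3933$, $\ 1.4163<\gamma_3<1.4798$ and
$\ 1.4901<\gamma_4<1.5409$.
\end{enumerate}
\end{theorem}

\noindent
Since $\gamma_3>\sqrt2$, for $i\ge3$ no algorithm that lists a cover can match
the $O^*(2^{n/2})$ time in which Split and List decides the problem.

\subsection{Comparison with branching without links}

\noindent
Define $u_i$ like $\gamma_i$, but allow only the conditions $x=0$ and $x=1$. We
may assume that every variable occurs in the normal form of some clause. Then
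each member of such a cover is a single solution. Disjoint $C^i$ clauses of
length $2i$ have $(2b_i)^{n/2}$ solutions. On the other hand, \eqref{eq:half}
and \eqref{eq:cover} bound the number of solutions of any such G$i$XSAT formula
by
\[
 \sum_{P\in\mathcal P}2^{n-\codim P}\le2R(n)\,2^n(c_i/2)^{n/2}
 =2R(n)(2c_i)^{n/2}.
\]
So $\ln(2/u_i)$ lies between $(s_i-s_i^2)/2$ and $s_i/2$, while
$\ln(2/\gamma_i)$ lies between $s_i-s_i^2$ and $s_i$.

\begin{corollary}
For every $i\ge1$ we have $\sqrt{2b_i}\le u_i\le\sqrt{2c_i}$. The ratio
$(2-\gamma_i)/(2-u_i)$ tends to $2$ as $i\to\infty$.
\end{corollary}

\section{Summary and Future Work}

\noindent
We measured how far assignments and links can compress the solution set of a
G$i$XSAT formula. For two-sided formulas the base is exactly
$\frac12\binom{2i}{i}^{1/i}$, and it is attained by formulas in which every
variable occurs only twice. For general formulas the base is known up to
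$O(\log^2i/i^2)$. Two weighted rules give the upper bounds for all $i$. For
G$3$XSAT and G$4$XSAT, they lower the base for listing from $1.5687$ and
$1.6545$ to $1.4798$ and $1.5409$.

The exact value of $\gamma_i$ remains open. As $c_i$ is optimal for removing
one clause at a time, a better upper bound has to account for how the clauses
overlap. It would be interesting to know whether
$\gamma_i=\max_k\beta_{i,k}$ for large $i$. Also, the projections that we list
may intersect, and we do not know whether disjoint ones can achieve the same
bases.

\end{document}
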